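# How Durable Are Privacy Guarantees? Repeated Data Requests and an Equilibrium Foundation for Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymization can leak almost nothing about any one user and still fail differential privacy, which guards against an adversary who knows every other record. We show that this adversary determines privacy losses in equilibrium. After a data release, a platform repeatedly invites users to join new mechanisms. It commits to each mechanism but not to its future invitations. Records are verifiable, decisions do not depend on realized data, leakage costs users more than it earns the platform, and the platform may offer payments above a user's maximal privacy cost. For every prior, release and discount factor, in *every* subgame perfect equilibrium, nothing is paid and each user's discounted leakage equals her leakage to the adversary who knows all other records. In the long run, for finite records under the Brier score, the records become independent given the platform's information, as they are under local randomization of independent data. In a Gaussian model whose common parameter becomes public, the Gaussian mechanism is Pareto optimal and shuffling gives no equilibrium protection. We also study a single invitation that is a dominant strategy to accept and that tolerates holdouts. For $n$ shuffled i.i.d. records with quadratic leakage, the smallest flat bonuses that undo the shuffle total exactly $(n-1)/\binom{2n-2}{n-1}$ times the privacy cost of one record.

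## 1 Introduction

A privacy guarantee can be evaluated against an observer who sees only the released output, or against one who also knows all records but one. The two standards can disagree completely. A shuffled list of a million records says almost nothing about a given user to the first observer, and it reveals her record to the second. Differential privacy adopts the second standard, and a familiar objection is that nobody actually knows all the other records.

Acemoglu et al. [2023] adopt the first standard. In a Gaussian model, they prove that masking and shuffling user data is Pareto optimal among all mechanisms. They also show that the platform prefers a *pivot mechanism*, which obtains everyone's data by threatening to withhold a public benefit. Their platform commits once and for all, and they leave limited commitment and repeated interaction open. Their two results together suggest a question:

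> *What is a privacy guarantee worth if the platform honors it, but can come back to the users with another mechanism?*

We answer this question for arbitrary priors and releases, with leakage measured by the value of information in an arbitrary decision problem about each user. As in their paper, participation is voluntary, records cannot be falsified, and players evaluate mechanisms without conditioning on realized data. We assume that leakage costs a user more than it earns the platform, so buying data at its privacy cost is unprofitable.

A shuffled list illustrates the force at work. The platform invites users to identify their own records. If all the others accept, a user who refuses is identified by elimination, so she loses nothing by accepting. The dependence among records that hid her now lets the platform expose her.

Our first result (Theorem 1) determines exactly how much the platform gains in this way. There is always an equilibrium without payments in which each user's discounted leakage equals her leakage to an observer of the release and all other records. If the platform may offer payments above a user's maximal privacy cost, every equilibrium has this property. For finite records, this characterizes pure differential privacy by equilibrium outcomes under a *single* independent, full-support prior (Corollary 1).

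Our second result (Theorem 2) concerns the long run in the same game. A threat that is not carried out can be used again, and extraction continues until the other records say nothing more about any user. For finite records and the Brier score, the records become conditionally independent.

Our third result (Theorem 3) finds the resulting Pareto frontiers in the Gaussian model, assuming that the common parameter becomes public after the release. For a release as accurate as $k$ of the $n$ observations, the least possible total leakage is as follows.

| Criterion | Least total leakage | Attained by |
|---|---|---|
| Full commitment | $k/n$ | Gaussian noise on the sum |
| Equilibrium, discounted | $nk/(n^2-(n-1)k)$ | Gaussian noise on the sum |
| Equilibrium, long run | $k$ | Gaussian noise on each observation |

Every mask-shuffle mechanism has discounted total leakage at least $k$. At $k=n/2$, the optimum is below one.

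Our remaining results show that, for a single invitation, extraction needs neither unanimity nor coordination. For any release and bounded decision problems with a bounded number of actions, acceptance can be made dominant while each user leaks at least what the release and the other participants' records reveal about her. When a fraction $\eta$ holds out, the cost is $O(\sqrt\eta)$ per user, and this order is tight (Theorem 4). For shuffling or secure aggregation of i.i.d. records, a flat bonus suffices. All individual messages can then be bought for four times the largest cost that *one* user would bear if her crowd were halved (Theorem 5). For the shuffle with quadratic leakage, we find the exact optimal bonus, which is exponentially small once the target participation rate exceeds one half (Theorem 6).

### 1.1 Related literature

Besides Acemoglu et al. [2023], the closest work is on data externalities: Choi et al. [2019], Acemoglu et al. [2022], Bergemann et al. [2022], and especially Ichihashi [2021], who lets the firm design the information it collects. These papers establish that a user's outside option depends on what others reveal about her, and that substitutable data can trade at a zero price. We use that insight. Here the externality is created by the privacy mechanism itself, even for independent records, and we determine all equilibrium payoffs of an infinite-horizon game with unrestricted mechanisms. Ichihashi [2023] obtains a long-run loss of privacy for a single consumer through a different force, a declining marginal privacy cost.

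Threats against nonparticipants and payments made only off the equilibrium path are established tools in contracting with externalities. See Jehiel et al. [1996], Segal [1999] and Dal Bó [2007], and Genicot and Ray [2006] for a dynamic model.

The informed adversary goes back to Dwork et al. [2006]. Kifer and Machanavajjhala [2014] and Cuff and Yu [2016] relate differential privacy to Bayesian leakage by taking a worst case over priors. Bon et al. [2026] derive it from a game with a worst case over data sets. Bassily et al. [2013] study weaker adversaries. Economic models such as Ghosh and Roth [2011] and Bassily et al. [2026] take a cost of differential privacy as a primitive. Our players share one prior and maximize expected utility, and the platform needs no side information.

Finally, collusion is known to weaken shuffling [Cheu et al., 2019, Erlingsson et al., 2019] and secure aggregation [Bonawitz et al., 2017]. Robust guarantees therefore assume that a given fraction of users is honest [Balcer et al., 2021]. Theorems 5 and 6 bound the cost of making that assumption fail when users care about their own privacy.

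Section 2 describes the model. Section 3 characterizes equilibrium leakage. Section 4 treats the long run and the Pareto frontier. Section 5 studies holdouts and dominant strategies, and Section 6 concludes. Proofs not given in the text are in the Appendix.

## 2 Environment

There are $n\ge2$ users, $\mathcal N=\{1,\dots,n\}$. User $i$ holds a record $Z_i$, and $Z=(Z_1,\dots,Z_n)$ has an arbitrary, commonly known distribution. We write $Z_S=(Z_i)_{i\in S}$ and $Z_{-i}=Z_{\mathcal N\setminus\{i\}}$. A **signal** is a random element jointly distributed with $Z$. All spaces are standard Borel.

Information about user $i$ is used in a decision problem, such as pricing or targeting, with a countable action set $\mathcal A_i$ and payoff $u_i(a,Z_i)$. We assume that each $u_i(a,Z_i)$ and $\sup_a u_i(a,Z_i)$ are integrable.

**Definition 1 (Leakage).** *The leakage of a signal $W$ about user $i$ is*

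$$\mathcal I_i(W)=\mathbb E\Big[\sup_a\mathbb E[u_i(a,Z_i)\mid W]\Big]-\sup_a\mathbb E[u_i(a,Z_i)].$$

*Its informed leakage is $\mathcal D_i(W)=\mathcal I_i(W,Z_{-i})$.*

We normalize so that $\mathcal I_i(Z_i)\le1$. Two examples recur.

- **Quadratic leakage.** For real records, $u_i(a,z)=-(a-z)^2$ with rational $a$ gives $\mathcal I_i(W)=\operatorname{Var}(\mathbb E[Z_i\mid W])$. This is the measure of Acemoglu et al. [2023].
- **Brier leakage.** For finite records, let $u_i(a,z)=-\|a-e_z\|^2$, where $e_z$ is the indicator vector of $z$ and $a$ is a rational vector.

Two properties follow from the definition and Jensen's inequality.

**(P1)** We have $0\le\mathcal I_i(W)\le\mathcal I_i(W,Y)\le\mathcal I_i(W,Z_i)=\mathcal I_i(Z_i)$. If $Y$ is independent of $Z_i$ given $W$, then $\mathcal I_i(W,Y)=\mathcal I_i(W)$.

**(P2)** If an independent lottery selects one of finitely many signals and its outcome is announced, the leakage is the corresponding average of leakages.

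### 2.1 The game between the platform and users

The platform starts with a signal $W_0$, the **release**. In each period $t=1,2,\dots$, play proceeds as follows.

1. The platform announces an **invitation**. For every $S\subseteq\mathcal N$, it specifies a randomized map from $(W_{t-1},Z_S)$ to an output $Y_S$, and a payment $p_i(S)\in[0,\bar p]$ to each $i\in S$.
2. Users simultaneously accept or refuse. The set $S$ of those who accept is observed.
3. Payments are made, and the platform's signal, which we call the **state**, becomes $W_t=(W_{t-1},Y_S)$.

The platform sees only the output of a mechanism, so it breaks no promise. A user who refuses supplies nothing and pays nothing.

Let $p_{it}$ be the payment to user $i$ in period $t$, and let $\gamma\in(0,1)$ be the discount factor. Define discounted leakage and payments by

$$\ell_i=\mathbb E\sum_{t\ge1}(1-\gamma)\gamma^{t-1}\mathcal I_i(W_t),\qquad P_i=\mathbb E\sum_{t\ge1}\gamma^{t-1}p_{it},$$

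where the expectations are over play. The utilities of user $i$ and of the platform are

$$U_i=P_i-\beta\ell_i,\qquad \Pi=\sum_{i}(\delta\ell_i-P_i),\qquad 0<\delta<\beta .$$

Strategies depend on past invitations and acceptance sets, and not on realized records or outputs. A history determines the joint law of $(Z,W_t)$, and hence the payoffs, so the game has complete information. Users may randomize independently, and the platform may randomize over countably many invitations. An **equilibrium** is a subgame perfect equilibrium. At the start of any period, the symbols $\ell_i,P_i,U_i,\Pi$ also denote continuation values.

**Assumption 1.** *The payment cap satisfies $\beta<\bar p<\infty$.*

The assumption lets the platform overcome coordination failures among users. No payment will be made in equilibrium.

## 3 Equilibrium

**Theorem 1.** *Fix any prior, decision problems and release $W_0$, any $\gamma\in(0,1)$, and $0<\delta<\beta$.*

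1. *For every finite $\bar p\ge0$, there is an equilibrium with no payments in which $\ell_i=\mathcal D_i(W_0)$ for all $i$. No equilibrium gives the platform more.*
2. *Under Assumption 1, in every equilibrium and at the start of every period, on or off the equilibrium path, the continuation values at the current state $W$ satisfy*

$$P_i=0\quad\text{and}\quad \ell_i=\mathcal D_i(W)\qquad\text{for all }i\in\mathcal N .$$

A user who cares only about average-case leakage therefore ranks releases by their informed leakage. The ranking does not depend on patience or on how small the platform's gain $\delta$ is.

To connect the theorem to differential privacy, let records be finite. A mechanism $\mathcal M$ is $\varepsilon$-differentially private if $\mathbb P(\mathcal M(z)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(z')\in E)$ for all events $E$ and all $z,z'$ that differ in one coordinate.

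An **$\varepsilon$-bet** on user $i$ is a decision problem with two actions. One pays $0$. The other pays $f(Z_i)\in[-1,1]$, where $\mathbb E f^-(Z_i)\ge e^\varepsilon\,\mathbb E f^+(Z_i)$. That is, its expected losses under the prior are at least $e^\varepsilon$ times its expected gains.

**Corollary 1.** *Suppose Assumption 1 holds. Fix one prior under which the records are finite and independent with full support, and let $W_0=\mathcal M(Z)$. Then $\mathcal M$ is $\varepsilon$-differentially private if and only if, for every profile of $\varepsilon$-bets, every user has zero equilibrium leakage.*

This equivalence fails under full commitment. The parity of $n$ fair bits has zero leakage about each user in every decision problem, but it is not differentially private for any $\varepsilon$.

### 3.1 Proof of Theorem 1

The proof has three steps.

- A user can cap her leakage at $\mathcal D_i$ by always refusing, which bounds the platform's payoff.
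- One output can bring all users to their caps simultaneously, despite the spillovers among them.
- Payments off the equilibrium path make all users accept this output, whatever continuation play they expect.

**Lemma 1.** *If $i\notin S$, then $\mathcal I_i(W,Y_S)\le\mathcal D_i(W,Y_S)=\mathcal D_i(W)$. In any equilibrium, at state $W$,*

$$U_i\ge-\beta\mathcal D_i(W)\ \text{ for all } i,\qquad \Pi\ge\delta\sum_i\mathcal I_i(W).\tag{1}$$

Define the platform's **shortfall** as $G=\delta\sum_i\mathcal D_i(W)-\Pi$. For any strategy profile,

$$G=\sum_i\Big[\frac\delta\beta\big(U_i+\beta\mathcal D_i(W)\big)+\Big(1-\frac\delta\beta\Big)P_i\Big].\tag{2}$$

In equilibrium every term is nonnegative by (1). Hence $G\ge0$, and $G=0$ forces $P_i=0$ and $\ell_i=\mathcal D_i(W)$ for all $i$.

For $q\in[0,1]^n$, let the **mask** $Y^q$ be the signal $(R,Z_R)$, where $R$ contains each user $i$ independently with probability $q_i$.

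**Lemma 2.** *For every state $W$ there is a mask $Y^*$ such that*

$$(1-\gamma)\,\mathcal I_i(W,Y^*)+\gamma\,\mathcal D_i(W,Y^*)=\mathcal D_i(W)\qquad\text{for all }i.\tag{3}$$

**Proof of part 1.** At every state $W$, let the platform pay nothing, output $Y^*$ if everyone accepts, and output $Z_S$ otherwise. After any invitation, let users play a Nash equilibrium of the finite game with payoffs

$$p_i(S)-\beta\big[(1-\gamma)\mathcal I_i(W,Y_S)+\gamma\mathcal D_i(W,Y_S)\big],\tag{4}$$

where $p_i(S)=0$ for $i\notin S$. After the prescribed invitation, select unanimous acceptance. This is a Nash equilibrium of (4), since accepting and refusing alone both yield $-\beta\mathcal D_i(W)$.

Iterating (3) shows that these strategies give $\ell_i=\mathcal D_i(W)$ from every state. Thus (4) is the user's true payoff, and she has no profitable one-shot deviation.

After any invitation, refusing yields at least $-\beta\mathcal D_i(W)$ in (4), by Lemma 1. Each user's Nash payoff is at least this large. By (2), no one-shot deviation gives the platform more than $\delta\sum_i\mathcal D_i(W)$. Payoffs are bounded and discounted, so the one-shot deviation principle applies. Finally, no equilibrium gives the platform more, because $G\ge0$.

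**Proof of part 2.** Fix an equilibrium. Call user $i$ *hidden* at $W$ if $Z_i$ is not almost surely a function of $W$. A user who is not hidden has leakage and informed leakage $\mathcal I_i(Z_i)$ at $W$ and at all later states.

We prove $G=0$ by induction on the number $m$ of hidden users. If $m\le1$, then $\mathcal D_i(W)=\mathcal I_i(W)$ for all $i$, and (1) gives $G=0$.

Let $m\ge2$. Let $\bar G\le\delta n$ be the supremum of the shortfall over histories with at most $m$ hidden users. Take a history with state $W$ and hidden set $H$, where $|H|=m$. For $\eta\in(0,\bar p)$, consider this invitation:

- If $S\supseteq H$, output $Y^*$, which can be computed from $(W,Z_H)$, and pay $\eta$ to each member of $H$.
- Otherwise, output $Z_S$ and pay $\bar p$ to each member of $S\cap H$.

Fix $i\in H$, and let $T\subseteq H\setminus\{i\}$ be the set of other hidden users who accept. Payoffs below are averaged over the decisions of users outside $H$, which are independent of $T$.

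*Case $T=H\setminus\{i\}$.* Refusing leads to a state equivalent to $(W,Z_{-i})$, with at most one hidden user. By the base case, refusing yields exactly $-\beta\mathcal D_i(W)$. By (1) and (3), accepting yields at least $\eta-\beta\mathcal D_i(W)$.

*Case $\emptyset\ne T\ne H\setminus\{i\}$.* Refusing leads to a state with fewer than $m$ hidden users. By induction no payments follow, so refusing yields at most $0$. Accepting yields at least $\bar p-\beta>0$.

*Case $T=\emptyset$.* Accepting again yields at least $\bar p-\beta>0$. Let $r_i$ be user $i$'s payoff when all of $H$ refuses. The next state is then equivalent to $W$. Applying the second inequality of (1) to that continuation gives

$$\sum_{j\in H}P_j\le\delta\sum_{j\in H}\big(\ell_j-\mathcal I_j(W)\big)\le\beta\sum_{j\in H}\ell_j .$$

Therefore $\sum_{j\in H}r_j\le0$, and some $i_0\in H$ has $r_{i_0}\le0$.

User $i_0$ strictly prefers to accept in all three cases, so she accepts with probability one. Every other hidden user then faces one of the first two cases and also accepts. By (3), the invitation gives the platform at least

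$$-n\eta+(1-\gamma)\delta\sum_i\mathcal I_i(W,Y^*)+\gamma\Big(\delta\sum_i\mathcal D_i(W,Y^*)-\bar G\Big)=\delta\sum_i\mathcal D_i(W)-n\eta-\gamma\bar G.$$

Its equilibrium payoff is no smaller, so $G\le n\eta+\gamma\bar G$. Letting $\eta\to0$ and taking the supremum gives $\bar G\le\gamma\bar G$. Hence $\bar G=0$. ∎

## 4 Characterization of the long run and the Pareto frontier

Theorem 1 fixes the discounted average of leakage. We next study its limit. For a path of play, let $W_\infty$ consist of the release and all later outputs.

**Theorem 2.** *Suppose Assumption 1 holds. In every equilibrium, with probability one over play,*

$$\lim_{t\to\infty}\mathcal I_i(W_t)=\mathcal I_i(W_\infty)=\mathcal D_i(W_\infty)\qquad\text{for all }i.$$

*For finite records and Brier leakage, this means that $Z_1,\dots,Z_n$ are independent given $W_\infty$. Moreover, all leakages almost surely stay at their initial levels if and only if $\mathcal I_i(W_0)=\mathcal D_i(W_0)$ for all $i$.*

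The gap $\mathcal D_i-\mathcal I_i$ measures the platform's threat against user $i$. She postpones its execution by giving up a little new information in each period, until the gap closes. These losses can come very late, which is why the discounted total stays at $\mathcal D_i(W_0)$.

For finite, independent records and Brier leakage, the theorem has a simple form in terms of Shannon information:

$$\sum_i I(Z_i;W_\infty)=I(Z;W_\infty)\ge I(Z;W_0).$$

The platform eventually holds at least as many bits about identified individuals as the release contained about the whole database.

We now turn to the Gaussian model of Acemoglu et al. [2023]. Let $\theta,Z_1,\dots,Z_n$ be independent standard normals, let $X_i=\theta+Z_i$, and let leakage be quadratic. A mechanism $\mathcal M$ is applied to $X$. Its accuracy is $A=\operatorname{Var}(\mathbb E[\theta\mid\mathcal M(X)])$, and its **effective sample size** is $k=A/(1-A)\in[0,n]$.

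We depart from their setting by assuming that $\theta$ becomes public once the study is over, so that $W_0=(\mathcal M(X),\theta)$. Later invitations then offer no public benefit, and their pivot mechanism has no force.

Their **mask-shuffle** mechanism $(\mathbf q,\mu)$ replaces $X_i$ by a blank with probability $1-q_i$. Each entry is then sent through a shuffler with probability $\mu$ and is otherwise released with its label.

**Theorem 3.** *Suppose Assumption 1 holds in this Gaussian model. For every mechanism with effective sample size $k\in(0,n]$ and every equilibrium,*

$$\sum_i\mathcal I_i(W_0)\ge\frac kn,\qquad \sum_i\ell_i\ge\frac{nk}{n^2-(n-1)k},\qquad \sum_i\mathcal I_i(W_\infty)\ge k\ \text{ almost surely}.$$

*Adding Gaussian noise of variance $n^2/k-n$ to $\sum_iX_i$ attains the first two bounds. Adding independent Gaussian noise of variance $n/k-1$ to each $X_i$ attains the third. Every mask-shuffle mechanism has $\ell_i=q_i$, whatever $\mu$ is, and $\sum_i\ell_i\ge k$.*

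The shuffling probability is the platform's only instrument in the mask-shuffle game of Acemoglu et al. [2023]. Here it has no effect on anyone's equilibrium payoff.

## 5 Holdouts and dominant strategies

The invitations in Section 3 reveal all participants' records as soon as one user refuses. In practice some users never respond. We now consider a single invitation and require it to perform well for *every* set of participants.

Write $L_i(S)=\mathcal I_i(W_0,Y_S)$. User $i$'s payoff is $p_i(S)-\beta L_i(S)$.

**Definition 2 (Dominant invitation).** *An invitation is dominant if*

$$p_i(S)-\beta L_i(S)\ge-\beta L_i(S\setminus\{i\})\qquad\text{for all }S\text{ and all }i\in S.$$

*It has flat bonus $b$ if $p_i(S)=b$ for all $S$ and all $i\in S$.*

Raising all payments by any positive amount makes acceptance strictly dominant. The natural benchmark is

$$d_i(S)=\mathcal I_i\big(W_0,Z_{S\setminus\{i\}}\big).$$

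By (P1), no dominant invitation can impose a net loss above $\beta d_i(S)$ on user $i$. Note that $d_i(\mathcal N)=\mathcal D_i(W_0)$.

### 5.1 Arbitrary releases

**Theorem 4.** *Suppose every decision problem has at most $K$ actions and payoffs in $[0,1]$. For every prior and release, there is a dominant invitation such that, for all $S$,*

$$L_i(S)\ge d_i(S)\ \text{ for all }i\in\mathcal N,\qquad \sum_{i\in S}p_i(S)\le\beta\sqrt{\tfrac12|S|\,(n-|S|)\ln K}.$$

*The order is tight for $K=2$. Whenever $s/(n-s)$ is an odd integer, there are an instance and a set $S$ of size $s$ such that every dominant invitation with $L_i(S)\ge d_i(S)$ for all $i$ pays at least $\beta\sqrt{s(n-s)/12}$ at $S$.*

The difficulty is that exposing holdouts also exposes participants, who must be compensated. The mechanism therefore exposes each holdout by reporting only the best action against her. This report has small entropy, so it cannot push many participants far beyond their benchmarks.

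### 5.2 Shuffling and secure aggregation

Let the records be i.i.d. and let $W_0=\sum_i\psi(Z_i)$, where the **message** $\psi(Z_i)$ lies in a measurable abelian group. This covers secure aggregation. It also covers shuffling, because a multiset is a sum of point masses. A record may include the user's random coins, provided they are verifiable, so locally randomized messages are allowed.

Under Assumption 1, Theorem 1 gives $\ell_i=\mathcal I_i(\psi(Z_i))$ for such a release. Aggregation thus adds nothing to the protection of the local randomizer. We now obtain this leakage with a single dominant invitation that uses only the original aggregation technology.

Let $g_i(r)$ be the leakage about $i$ of the sum of messages over a known group of $r$ users that contains her. Let $\Delta_i(r)=g_i(r)-g_i(n)$, and let $h=\lfloor n/2\rfloor+1$ be the smallest majority.

**Definition 3 (Splitting mechanism).** *Fix a target $m$ with $h<m\le n$, and let $\lambda_s$ be $(s-h+1)/(m-h)$ truncated to $[0,1]$. When $s\ge1$ users accept, an announced lottery selects one of three outputs:*

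1. *With probability $\lambda_{s-1}$, the participants are divided into known groups of sizes between $n-s+1$ and $2(n-s)+1$, and each group's sum is output.*
2. *With probability $\lambda_s-\lambda_{s-1}$, the sum over all participants is output.*
3. *Otherwise, nothing is output.*

**Theorem 5.** *For i.i.d. records and arbitrary decision problems, the splitting mechanism with flat bonus $b=\beta\max_i\Delta_i(h)/(m-h)$ is dominant. If $s\ge m$ users accept, every user $i$ has leakage at least $g_i(2(n-s)+1)$. In particular, for $n\ge3$ and $m=n$, unanimous acceptance reveals every user's message at a total cost of at most $4\beta\max_i\Delta_i(h)$.*

A user who refuses is left to hide among the holdouts. Once they are a minority, the platform can offer her a crowd at least as large. Her acceptance then shrinks the crowd left for the next user. Apart from the size of the bonus, the mechanism requires no knowledge of the prior or of preferences.

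For quadratic leakage we can optimize over all invitations with a flat bonus. Define

$$\rho_m=\binom{n-1}{m-1}^2\Big/\sum_{j=0}^{m-1}\binom{n-1}{j}^2 .$$

**Theorem 6.** *Let the records be i.i.d. real variables with variance one, let $W_0$ be their multiset, and let leakage be quadratic.*

1. *Take any dominant invitation with flat bonus $b$, and any $1\le m\le n$. Let $x_m$ be the average of $L_i(S)-1/n$ over all $S$ of size $m$ and all $i\in S$. Then $b\ge\beta\rho_mx_m$.*
2. *For $m>n/2$, the least flat bonus of a dominant invitation with $L_i(S)=d_i(S)$ for all $i$ and all $|S|\ge m$ is*

$$b=\beta\rho_m\Big(\frac1{n-m+1}-\frac1n\Big).$$

*In particular, the least total of flat bonuses with which a dominant invitation reveals all records under unanimous acceptance is $\beta(n-1)/\binom{2n-2}{n-1}$.*

Thus $\rho_m$ bounds the fraction of participants' privacy costs that the platform must reimburse, and it has a threshold at one half. If $m\le\kappa n$ with $\kappa<1/2$, then $\rho_m\ge1-\kappa^2/(1-\kappa)^2$. If $m\ge\kappa n$ with fixed $\kappa>1/2$, then $\rho_m$ is exponentially small in $n$. With 100 users, the whole database costs less than $10^{-56}\beta$.

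## 6 Conclusion

In our model, a platform that keeps every promise still obtains the leakage of an adversary who knows all the other records. This gives a reason to use differential privacy that does not rest on pessimism about side information. It also separates protections that users can undo from those they cannot. Anonymity among other users can be bargained away. Noise that no user can disclose continues to bound discounted leakage. Only releases whose leakage already equals their informed leakage, such as local randomization of independent records, keep their guarantees forever.

Several questions remain open. We assumed verifiable records and decisions that do not depend on realized data, so falsification and signaling through refusal are not covered. Theorems 1–3 assume known preferences and no exogenous holdouts, while Theorems 4–6 allow holdouts but concern a single invitation. A dynamic theory with persistent holdouts would connect the two.

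## A Proofs

### Proof of Lemma 1

If $i\notin S$, then $Y_S$ is generated from $(W,Z_{-i})$ and fresh randomness. The first claim follows from (P1). A user who always refuses therefore has $\mathcal I_i(W_t)\le\mathcal D_i(W)$ in every later period, which gives the bound on $U_i$. The platform can choose never to pay, and leakage never decreases, which gives the bound on $\Pi$. ∎

### Proof of Lemma 2

We use a standard variant of the Poincaré–Miranda theorem.

**Lemma A1.** *Let $F:[0,1]^r\to\mathbb R^r$ be continuous, with $F_i(q)\ge0$ whenever $q_i=1$. Then there is $q$ with $F_i(q)\ge0$ and $q_iF_i(q)=0$ for all $i$.*

*Proof.* By Brouwer's theorem, the map that truncates each $q_i-F_i(q)$ to $[0,1]$ has a fixed point $q$. If $q_i=0$, then $F_i(q)\ge0$. If $0<q_i<1$, then $F_i(q)=0$. If $q_i=1$, then $F_i(q)\le0$, and the hypothesis gives $F_i(q)=0$. ∎

Let $F_i(q)=(1-\gamma)\mathcal I_i(W,Y^q)+\gamma\mathcal D_i(W,Y^q)-\mathcal D_i(W)$. By (P2), this is a polynomial in $q$. If $q_i=1$, then $F_i(q)=\mathcal I_i(Z_i)-\mathcal D_i(W)\ge0$. If $q_i=0$, the mask does not use $Z_i$, so $F_i(q)\le0$ by Lemma 1. The point supplied by Lemma A1 therefore has $F(q)=0$. ∎

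### Proof of Corollary 1

Let $\pi_i$ be the law of $Z_i$. An $\varepsilon$-bet has value zero under the prior. By Theorem 1, $\ell_i=0$ if and only if $\mathbb E[f(Z_i)\mid W_0,Z_{-i}]\le0$ almost surely. By independence and full support, this is equivalent to

$$\sum_z\pi_i(z)f(z)\,\mathbb P\big(\mathcal M(z,z_{-i})\in E\big)\le0\qquad\text{for all }z_{-i}\text{ and }E.\tag{A1}$$

Suppose $\mathcal M$ is $\varepsilon$-differentially private, and let $c$ be the smallest probability appearing in (A1). All of them lie in $[c,e^\varepsilon c]$, so the sum is at most $c\,(e^\varepsilon\mathbb Ef^+-\mathbb Ef^-)\le0$.

Conversely, for $z\ne z'$, a small positive multiple of $\mathbf 1_z/\pi_i(z)-e^\varepsilon\mathbf 1_{z'}/\pi_i(z')$ defines an $\varepsilon$-bet. For this bet, (A1) is the inequality in the definition of differential privacy. ∎

### Proof of Theorem 2

Apply Theorem 1 at the start of periods $t$ and $t+1$, and take expectations over play:

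$$\mathbb E\,\mathcal D_i(W_{t-1})=(1-\gamma)\,\mathbb E\,\mathcal I_i(W_t)+\gamma\,\mathbb E\,\mathcal D_i(W_t).$$

Rearranging and summing gives

$$(1-\gamma)\sum_{t\ge1}\mathbb E\big[\mathcal D_i(W_t)-\mathcal I_i(W_t)\big]=\sum_{t\ge1}\mathbb E\big[\mathcal D_i(W_t)-\mathcal D_i(W_{t-1})\big]\le1 .$$

The gaps are nonnegative, so they tend to zero on almost every path of play.

Fix such a path and an action $a_0$. For each $a$, martingale convergence gives

$$\mathbb E[u_i(a,Z_i)-u_i(a_0,Z_i)\mid W_t]\to\mathbb E[u_i(a,Z_i)-u_i(a_0,Z_i)\mid W_\infty]\quad\text{almost surely}.$$

The suprema over $a$ are nonnegative, so Fatou's lemma gives $\liminf_t\mathcal I_i(W_t)\ge\mathcal I_i(W_\infty)$. With (P1), this shows $\mathcal I_i(W_t)\to\mathcal I_i(W_\infty)$. The same argument applies to $(W_t,Z_{-i})$. Hence $\mathcal I_i(W_\infty)=\mathcal D_i(W_\infty)$.

For Brier leakage, orthogonality gives

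$$\mathcal D_i(W)-\mathcal I_i(W)=\mathbb E\big\|\mathbb E[e_{Z_i}\mid W,Z_{-i}]-\mathbb E[e_{Z_i}\mid W]\big\|^2.\tag{A2}$$

So each $Z_i$ is independent of $Z_{-i}$ given $W_\infty$, which implies mutual conditional independence.

Finally, $\ell_i=\mathcal D_i(W_0)$ is an average, with positive weights, of leakages that are at least $\mathcal I_i(W_0)$. They all equal $\mathcal I_i(W_0)$ almost surely if and only if $\mathcal D_i(W_0)=\mathcal I_i(W_0)$. ∎

### Proof of Theorem 3

Let $\Sigma=\sum_iZ_i$, $V=\mathbb E[\Sigma\mid W_0]$ and $J=\mathbb EV^2\le n$.

**Step 1: $J\ge k$.** This is an inequality of van Trees type. It starts from the identity

$$\mathbb E[\Sigma\mid X]=\frac{\sum_iX_i}{n+1}=\mathbb E[\theta\mid X],$$

which also underlies Theorem 1 of Acemoglu et al. [2023]. Let $\hat\theta=\mathbb E[\theta\mid\mathcal M(X)]$. The identity gives $\mathbb E[\hat\theta\Sigma]=\mathbb E[\hat\theta\theta]=A$. Also $\mathbb E[\theta\Sigma]=0$. The variable $\hat\theta-A\theta$ is a function of $W_0$ with second moment $A(1-A)$. Therefore

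$$A=\mathbb E[(\hat\theta-A\theta)V]\le\sqrt{A(1-A)J},$$

and so $J\ge k$.

**Step 2: the three bounds.** Since $V=\sum_i\mathbb E[Z_i\mid W_0]$, Cauchy–Schwarz gives $J\le n\sum_i\mathcal I_i(W_0)$. This proves the first bound.

For the second, let $T_i=V-\frac Jn\sum_{j\ne i}Z_j$, a function of $(W_0,Z_{-i})$. Using $\mathbb E[V\Sigma]=J$, we find

$$\sum_i\mathbb E[Z_iT_i]=J,\qquad\sum_i\mathbb ET_i^2=nJ-\frac{n-1}{n}J^2 .$$

Replace $Z_i$ by $\mathbb E[Z_i\mid W_0,Z_{-i}]$ in the first sum and apply Cauchy–Schwarz. This gives

$$\sum_i\mathcal D_i(W_0)\ge\frac{nJ}{n^2-(n-1)J}.$$

The right side increases in $J\in[0,n]$, and the left side equals $\sum_i\ell_i$ by Theorem 1.

For the third, let $M_i=\mathbb E[Z_i\mid W_\infty]$. Theorem 2 and the scalar version of (A2) give $M_i=\mathbb E[Z_i\mid W_\infty,Z_{-i}]$. For $j\ne i$, it follows that $\mathbb E[M_iM_j]=\mathbb E[M_iZ_j]=\mathbb E[Z_iZ_j]=0$. Hence

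$$\sum_i\mathcal I_i(W_\infty)=\mathbb E\Big(\sum_iM_i\Big)^2=\mathbb E\big[\mathbb E[\Sigma\mid W_\infty]^2\big]\ge J\ge k .$$

**Step 3: attainment.** With noise of variance $\sigma^2=n^2/k-n$ on the sum, the effective sample size is $n^2/(n+\sigma^2)=k$. Moreover,

$$\mathcal I_i(W_0)=\frac1{n+\sigma^2}=\frac k{n^2},\qquad\mathcal D_i(W_0)=\frac1{1+\sigma^2}=\frac k{n^2-(n-1)k}.$$

With noise of variance $n/k-1$ on each observation, the effective sample size is again $k$, and $\mathcal I_i(W_0)=\mathcal D_i(W_0)=k/n$. By Theorem 2, this leakage never increases.

**Step 4: mask-shuffle.** The $X_j$ are almost surely distinct. An observer of $(W_0,Z_{-i})$ can therefore tell whether $X_i$ was kept. She learns $Z_i$ if it was, and nothing about $Z_i$ otherwise. Thus $\ell_i=\mathcal D_i(W_0)=q_i$. If $N$ is the number of observations kept, then $A=\mathbb E[N/(N+1)]\le\mathbb EN/(\mathbb EN+1)$. Hence $k\le\mathbb EN=\sum_iq_i$. ∎

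### Proof of Theorem 4

**Construction.** Fix $S$, of size $s$. For each $j\notin S$, let $a_j$ be an optimal action in problem $j$ given $(W_0,Z_S)$. Let $Q=(a_j)_{j\notin S}$. Its entropy is at most $(n-s)\ln K$.

For $q\in[0,1]^S$, let $Y^q=(R,Z_R)$ be the mask on $S$, and define

$$F_i(q)=\mathcal I_i(W_0,Q,Y^q)-d_i(S),\qquad i\in S.$$

This function is continuous and is nonnegative when $q_i=1$. Take $q$ from Lemma A1, output $Y_S=(Q,Y^q)$, and pay $p_i(S)=\beta F_i(q)\in[0,\beta]$.

A participant has $L_i(S)\ge d_i(S)$ and payoff $-\beta d_i(S)$. A holdout $j$ has $L_j(S)=d_j(S)$, because the output contains $a_j$ and is generated from $(W_0,Z_S)$. Since $d_i(S\setminus\{i\})=d_i(S)$, the invitation is dominant.

**Payments.** For any signal $V$,

$$\mathcal I_i(V,Q)\le\mathcal I_i(V)+\sqrt{\tfrac12I(Z_i;Q\mid V)}.\tag{A3}$$

To see this, draw $\tilde Q$ from the law of $Q$ given $V$, conditionally independently of $Z_i$. By Pinsker's inequality, the square root bounds the total variation distance between $(Z_i,V,Q)$ and $(Z_i,V,\tilde Q)$. It therefore bounds the change in the expected payoff of any decision rule. Finally, $\mathcal I_i(V,\tilde Q)=\mathcal I_i(V)$ by (P1).

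Only users in $B=\{i\in S:q_i=0\}$ are paid, and they never belong to $R$. Fix a value of $R$ that has positive probability. For $i\in B$, let $V_i=(W_0,Z_R,(Z_j)_{j\in B,\,j<i})$. Then $\mathcal I_i(V_i)\le d_i(S)$, so (P1) and (A3) give

$$\mathcal I_i(W_0,Q,Z_R)-d_i(S)\le\sqrt{\tfrac12I(Z_i;Q\mid V_i)} .$$

By the chain rule,

$$\sum_{i\in B}I(Z_i;Q\mid V_i)=I(Z_B;Q\mid W_0,Z_R)\le(n-s)\ln K.$$

Sum over $B$, apply Cauchy–Schwarz, and average over $R$ using (P2). The result is $\sum_{i\in S}F_i(q)\le\sqrt{\frac12s(n-s)\ln K}$.

**Tightness.** Let $r=s/(n-s)$. Form $n-s$ blocks, each with one leader and $r$ members. Records are independent uniform signs, and $u_i(a,z)=\mathbf 1\{a=z\}$. For each block, release the product of the leader's sign and the majority sign of its members. Let $S$ be the set of all members.

The release is independent of $Z_S$, so $d_i(S)=0$ for members. For leaders, $d_j(S)=1/2$. Attaining this value reveals each leader's sign and hence each block's majority.

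Let $\xi$ be the sum of the members' signs in a block. Guessing that a member agrees with the majority gives

$$L_i(S)\ge\frac{\mathbb E|\xi|}{2r}\ge\frac{(\mathbb E\xi^2)^{3/2}}{2r\,(\mathbb E\xi^4)^{1/2}}\ge\frac1{\sqrt{12r}},$$

by Hölder's inequality and $\mathbb E\xi^4\le3r^2$. Since $L_i(S\setminus\{i\})\le d_i(S)=0$, dominance requires $p_i(S)\ge\beta L_i(S)$. Total payments are at least $\beta s/\sqrt{12r}=\beta\sqrt{s(n-s)/12}$. ∎

### Proof of Theorem 5

Adding an independent message to a sum cannot increase leakage, so $g_i$ is nonincreasing. If the platform learns exactly the sums over the cells of a partition of $\mathcal N$, independence implies that a user in a cell of size $r$ has leakage $g_i(r)$.

The groups in Definition 3 exist. Indeed, $\lambda_{s-1}>0$ implies $s\ge n-s+1$, so we can form groups of size $n-s+1$ and add the remainder to one of them. The first two outputs, together with $W_0$, reveal the sum over the holdouts.

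Let $i\in S$ and $|S|=s$. By (P2),

$$L_i(S\setminus\{i\})-g_i(n)=\lambda_{s-1}\Delta_i(n-s+1),$$

$$L_i(S)-g_i(n)\le\lambda_{s-1}\Delta_i(n-s+1)+(\lambda_s-\lambda_{s-1})\Delta_i(s).$$

The increment $\lambda_s-\lambda_{s-1}$ is at most $1/(m-h)$ and vanishes for $s<h$. Hence $L_i(S)-L_i(S\setminus\{i\})\le\Delta_i(h)/(m-h)$, which proves dominance.

If $s\ge m$, then $\lambda_{s-1}=1$, and every cell has size at most $2(n-s)+1$. At $s=n$, all cells are singletons. For $m=n$, the cost bound follows from $n\le4(n-h)$, which holds for $n\ge3$. ∎

### Proof of Theorem 6

By exchangeability, the conditional mean of a record given the multiset of its group is the group average. Thus $g_i(r)=1/r$, and we write $\Delta(r)=1/r-1/n$. For $|S|=s$, the benchmark $d_i(S)$ equals $1/(n-s+1)$ for participants and $1/(n-s)$ for holdouts. Let $c_s=\binom{n-1}{s-1}$, so that $c_s/c_{s+1}=s/(n-s)$.

**Part 1.** Fix $S$ with $1\le s\le n-1$. Let $\bar Z$ be the average of all records, and let $v_i=\mathbb E[Z_i\mid W_0,Y_S]-\bar Z$. Since $\bar Z=\mathbb E[Z_i\mid W_0]$,

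$$L_i(S)-\frac1n=\mathbb Ev_i^2,\qquad\sum_{i\in\mathcal N}v_i=0 .$$

Permuting the holdouts' records changes neither $W_0$ nor $Z_S$. All holdouts therefore share one value $v_j=v$, and Cauchy–Schwarz gives

$$(n-s)^2\,\mathbb Ev^2=\mathbb E\Big(\sum_{i\in S}v_i\Big)^2\le s\sum_{i\in S}\mathbb Ev_i^2 .$$

Let $y_s$ be the average of $L_j(S)-1/n$ over $|S|=s$ and $j\notin S$. Averaging the last display gives $y_s\le(c_s/c_{s+1})^2x_s$. Also $y_0=0$.

Averaging the dominance constraints gives $x_{s+1}\le y_s+b/\beta$. Hence $x_1\le b/\beta$ and

$$c_{s+1}^2x_{s+1}\le c_s^2x_s+c_{s+1}^2\,b/\beta .$$

Summing yields $c_m^2x_m\le(b/\beta)\sum_{s=1}^mc_s^2$, which is the claim.

**Part 2.** The required leakage has $x_m=\Delta(n-m+1)$, so part 1 gives the lower bound.

For attainment, let $b=\beta\rho_m\Delta(n-m+1)$ and $x_s^*=b/(\beta\rho_s)$. Then

$$x_1^*=b/\beta,\qquad x_{s+1}^*=\Big(\frac s{n-s}\Big)^2x_s^*+b/\beta,\qquad x_m^*=\Delta(n-m+1).\tag{A4}$$

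The sequence $x_s^*$ is increasing, because

$$\frac1{\rho_s}=\sum_{j=0}^{s-1}\ \prod_{r=s-j}^{s-1}\Big(\frac r{n-r}\Big)^2\tag{A5}$$

and each term is nondecreasing in $s$.

If $1\le s<m$ users accept, output the multiset of their records with probability $\tau_s=x_s^*/\Delta(s)$, and nothing otherwise. Since $\Delta(n-s)/\Delta(s)=s^2/(n-s)^2$, equation (A4) gives

$$\tau_s\Delta(n-s)=x_{s+1}^*-b/\beta .\tag{A6}$$

At $s=m-1$, this shows $\tau_{m-1}\le1$. As $\tau_s$ is increasing, all the $\tau_s$ are probabilities. Leakage in excess of $1/n$ is then $x_s^*$ for participants and is given by (A6) for holdouts.

If $s\ge m$ users accept, then $1/s\le1/(n-s+1)\le1$. Use an announced lottery between their multiset and their labeled records, chosen so that each participant's leakage is $1/(n-s+1)$. Each holdout's leakage is $1/(n-s)$ in both outcomes. Thus $L_i(S)=d_i(S)$ for all $i$.

By (A4) and (A6), accepting raises a user's leakage by exactly $b/\beta$ when the resulting number of participants is at most $m$. Otherwise it leaves her leakage unchanged. The invitation is therefore dominant.

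For $m=n$, Vandermonde's identity gives $\rho_n=1/\binom{2n-2}{n-1}$, and multiplying $b$ by $n$ gives the stated total.

It remains to verify the bounds quoted after the theorem. If $m\le\kappa n$ with $\kappa<1/2$, then (A5) is at most a geometric series with ratio $\kappa^2/(1-\kappa)^2$. If $m\ge\kappa n$ with $\kappa>1/2$, then $\rho_m\le(c_m/c_{\lceil n/2\rceil})^2=e^{-\Omega(n)}$. ∎
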